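\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Storage Capacity of Large Tree Machines with Transitive Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Gaussian patterns and any transitive, antisymmetric Boolean decoder of $K$ hidden sign units, we prove that a convex entropy problem gives the storage capacity of the tree machine up to a universal factor, and gives it to leading order whenever it diverges. For a family of decoders joining the parity machine ($m=1$) to the committee machine ($m>K/2$), the capacity is $(1+o(1))\log_2(K/m^2)$ when $K/m^2\to\infty$ and is of order one otherwise. In particular the committee capacity is bounded, contrary to the replica prediction $\frac{16}{\pi}\sqrt{\ln K}$.
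\end{abstract}
\maketitle

\section{Introduction}

Starting from the problem studied by Monasson and Zecchina \cite{mz,mzprl}, we determine how many random patterns per coupling can be stored by $K$ non-overlapping perceptrons whose outputs are combined by a fixed Boolean decoder. For the majority decoder, i.e.\ the committee machine, those authors predicted $\alpha_c\simeq\frac{16}{\pi}\sqrt{\ln K}$ from a replica count of internal representations. For the parity decoder the replica prediction is $\log_2K$ \cite{bhk}. Our aim is a single rigorous formula that covers both cases and shows how the growth of the capacity depends on the decoder. We assume Gaussian patterns, a decoder that is invariant under a transitive group of permutations of the hidden units, and a sign symmetry that allows all outputs to be set to $+1$.

On the rigorous side, counting gives $\alpha_c\le(1+o(1))\log_2K$ for every decoder \cite{cover,md}, and Stojnic \cite{stojnic} obtained sharper upper bounds for committee machines of given width. Wide trees with other activation functions have been studied with replicas \cite{zp,amz}, and a variational formula for the free energy of a single spherical perceptron is given in \cite{openai}. We know of no earlier proof of the order of growth of the committee capacity, nor of a large--$K$ formula for general decoders.

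The method follows the distribution of the $K$ local fields of a pattern when the couplings are blurred by noise of size $e^{-t}$. Blurred couplings carry at most $t$ nats each, which limits how far the blurred fields can be from Gaussian. This is a version, without error terms, of the Kullback--Leibler--Wasserstein outer bound of Montanari and Zhou \cite{mzhou}, the work closest to ours. Their inner bound is a second moment estimate for centred distributions. Our main point is that the information constraints, imposed at all $t$, are asymptotically \emph{sufficient}, uniformly in $K$ and in the decoder.

Sufficiency comes from a Bayesian problem. We plant a solution with a prescribed field distribution and show that it leaves only a subextensive trace in the patterns. This is the quiet planting idea \cite{quiet}. The free energy involved has the form known for generalized linear models and committee machines \cite{bayes}, and we bound it by Mourrat's Hamilton--Jacobi method \cite{dm}. The planting condition is more demanding than the information constraint, by at most half a nat per coupling. We close this gap by modifying the field distribution.

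In Sec.~{\bf II} we define the variational problem and state the results. Secs.~{\bf III} and {\bf IV} give the upper and lower bounds on the capacity. In Sec.~{\bf V} we make the zero overlap solution of the planted problem stable, so that the two bounds meet. Sec.~{\bf VI} evaluates the formula for the committee machine and related decoders.

\section{The Smoothed Field Distribution Approach}

The network has $N=Kn$ couplings, forming unit vectors $J_1,\dots,J_K\in\R^n$. A pattern $\xi^\mu$ consists of $K$ independent standard Gaussian vectors $\xi^\mu_\ell\in\R^n$. The patterns are independent and their outputs $\sigma^\mu$ are independent unbiased signs. (Ref.~\cite{mz} takes binary patterns, but its calculation treats the fields as Gaussian and makes the same prediction in our setting.) The fields are $h^\mu_\ell=J_\ell\cdot\xi^\mu_\ell$, abbreviated $h^\mu=J\cdot\xi^\mu$. Given a decoder $f:\{\pm1\}^K\to\{\pm1\}$, the patterns are \emph{stored} if for some $J$ all fields are nonzero and $f(\sign h^\mu)=\sigma^\mu$ for all $\mu$. With $n\to\infty$ at fixed $K$, set
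\begin{align*}
\alpha_c^-(f)&=\sup\{\alpha:\Pr(\lfloor\alpha N\rfloor\text{ patterns are stored})\to1\},\\
\alpha_c^+(f)&=\inf\{\alpha:\Pr(\lfloor\alpha N\rfloor\text{ patterns are stored})\to0\}.
\end{align*}
A statement about $\alpha_c$ refers to both numbers.

We call $f$ \emph{admissible} if it has two properties. It is \emph{transitive}: it is invariant under a group $\Gamma$ of permutations acting transitively on the hidden units. It is \emph{antisymmetric}: for some fixed signs $\zeta_\ell$, $f(\zeta_1\tau_1,\dots,\zeta_K\tau_K)=-f(\tau)$. Parity and all odd functions are antisymmetric. Replacing $\xi^\mu_\ell$ by $\zeta_\ell\xi^\mu_\ell$ when $\sigma^\mu=-1$, we take all outputs equal to $+1$.

Let $\mathcal C_f\subset\R^K$ be the union of the closed orthants whose sign vectors satisfy $f=1$. Let $\mathcal P_f$ be the set of probability laws on $\mathcal C_f$ with finite second moment. We write $\gamma$ for the standard Gaussian law on $\R^K$ and $D(\cdot\|\cdot)$ for relative entropy, a random variable standing for its law. For $h\sim Q\in\mathcal P_f$, an independent $Z\sim\gamma$ and $t>0$, put
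\begin{equation}
q(t)=1-e^{-2t},\qquad Y_t=\sqrt{q(t)}\,h+e^{-t}Z,\qquad D_Q(t)=D(Y_t\|\gamma),
\end{equation}
and define $\alpha_*(f)$ by the convex minimization
\begin{equation}
\frac1{\alpha_*(f)}=\inf_{Q\in\mathcal P_f}\ \sup_{t>0}\ \frac{D_Q(t)}{t}.\label{star}
\end{equation}

\begin{theorem}\label{main}
There is a universal $c>0$ such that, for every $K$ and every admissible $f$,
\[
c\max\{1,\alpha_*(f)\}\le\alpha_c^-(f)\le\alpha_c^+(f)\le\alpha_*(f)<\infty .
\]
Moreover, for each $\epsilon>0$ there is $A_\epsilon$, independent of $K$ and $f$, such that
\[
\alpha_*(f)\ge A_\epsilon\quad\Longrightarrow\quad\alpha_c^-(f)\ge(1-\epsilon)\,\alpha_*(f).
\]
\end{theorem}

Let $S(\tau)=\sum_\ell\tau_\ell$ be the vote. Let $\mathcal I(f)$ be the total influence, i.e.\ the mean number of hidden units whose flip changes $f$ at a uniform $\tau$.

\begin{theorem}\label{examples}
(a) For odd $K$ and an integer $m\ge1$, let $f=\sign\sin(\pi S/2m)$. With universal constants $c,C>0$,
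\[
c\log_2(2+K/m^2)\le\alpha_c\le C\log_2(2+K/m^2),
\]
and $\alpha_c=(1+o(1))\log_2(K/m^2)$ as $K/m^2\to\infty$. Here $m=1$ is parity, up to sign, and $m>K/2$ is the committee machine.

(b) For odd $K$ and $m$, let $f=-\sign S$ if $m$ divides $S$, and $f=\sign S$ otherwise. If $m\to\infty$ and $\ln m=o(\ln K)$, then
\[
\alpha_c=(2+o(1))\frac{\ln K}{\ln m}.
\]

(c) Uniformly over admissible $f$, $\alpha_c\le\log_2\mathcal I(f)+o(\ln K)$ as $K\to\infty$. Equality holds for the recursive majority of fixed odd fan--in $k\ge3$ and depth $L\to\infty$. Monotone admissible decoders satisfy $\alpha_c\le(\frac12+o(1))\log_2K$, and the constant $\frac12$ is attained along a sequence of widths.
\end{theorem}

We collect the tools used below. Constants $c,C$ are universal unless stated otherwise, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$.

All the $Y_t$ can be placed on one path. Let $B_x$, $0\le x\le1$, be $xh$ plus an independent Brownian bridge, let $\Q$ be its law, and set $Y_t=B_{q(t)}/\sqrt{q(t)}$. For $Q=\gamma$ one gets the Wiener measure $\W$. Let $g_t$ be the density of $Y_t$ relative to $\gamma$. Given $B_{q(t)}$, the earlier path is a bridge whatever $Q$ is. Hence the path up to time $q(t)$ has density $g_t(Y_t)$ and relative entropy $D_Q(t)$ with respect to $\W$. In particular $D_Q$ is nondecreasing.

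Let $\T_\rho u(x)=\E\,u(\rho x+\sqrt{1-\rho^2}Z)$. Then $g_t=\T_\rho g_s$ for $t\le s$, with $\rho^2=q(t)/q(s)$. This includes $s=\infty$ if $Q$ has a density $g_\infty$. The operator $\T_\rho$ multiplies Hermite polynomials of degree $j$ by $\rho^j$. Therefore, if $Q$ has mean zero,
\begin{equation}
D_Q(t)\le\|g_t-1\|_2^2\le\frac{q(t)^2}{q(s)^2}\,\|g_s-1\|_2^2.\label{hermite}
\end{equation}
The first inequality holds for every $Q$.

For any laws $\mu,\nu$, event $E$ and function $u$, with $\mathsf H\le\ln2$ the binary entropy,
\begin{equation}
D(\mu\|\nu)\ge\mu(E)\ln\frac1{\nu(E)}-\mathsf H(\mu(E)),\qquad
\E_\mu u\le D(\mu\|\nu)+\ln\E_\nu e^u.\label{event}
\end{equation}
Finally, for jointly distributed $V,U$ and an independent $Z\sim\gamma$, we have the familiar entropy--transport estimate
\begin{equation}
D\big(\rho(V+U)+\sqrt{1-\rho^2}Z\,\big\|\,\gamma\big)\le D(V\|\gamma)+\frac{\rho^2\,\E|U|^2}{2(1-\rho^2)}.\label{shift}
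\end{equation}
To prove it, compare the pair $(V,\rho(V+U)+\sqrt{1-\rho^2}Z)$ with the same pair for $V\sim\gamma$ and $U=0$, using the chain rule and convexity.

\section{Analysis of $\alpha_c^+$}

We begin with the information carried by blurred couplings.

\begin{proposition}\label{upper}
For admissible $f$, $\alpha_c^+(f)\le\alpha_*(f)$.
\end{proposition}

\begin{proof}
Suppose that along a subsequence $P=\lfloor\alpha N\rfloor$ patterns are stored with probability at least $p_0>0$. Condition the array $X$ of patterns on this event and choose a solution $J(X)$ measurably. Let $Q_n$ be the law of $h^\mu$ for a uniform index $\mu$. It is carried by $\mathcal C_f$. Its second moment is bounded, because a Gaussian $P\times n$ matrix has mean squared operator norm $O(n)$. Along a further subsequence $Q_n$ converges weakly to some $Q\in\mathcal P_f$.

Fix $t$ and put $V_\ell=\sqrt{q(t)}J_\ell+e^{-t}Z_\ell/\sqrt n$, with independent standard Gaussian $Z_\ell\in\R^n$. Given $X$, the relative entropy of $V_\ell$ with respect to $N(0,I_n/n)$ is exactly $nt$. Take as reference the law under which $X$ is unconditioned and the $V_\ell$ are $N(0,I_n/n)$, all independent. The relative entropy of $(X,V)$ is at most $Nt+\ln(1/p_0)$.

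Under the reference law the vectors $Y^\mu=(V_\ell\cdot\xi^\mu_\ell/|V_\ell|)_\ell$ are independent with law $\gamma$. Data processing, superadditivity over a product reference and convexity give, for a uniform index $\mu$,
\[
P\,D(Y^\mu\|\gamma)\le Nt+\ln(1/p_0).
\]
Since $|V_\ell|\to1$ and $|\xi_\ell^\mu|/\sqrt n\to1$ in probability, $Y^\mu$ converges in law to $Y_t$. By lower semicontinuity $\alpha D_Q(t)\le t$. This holds for all $t$, so $\alpha\le\alpha_*(f)$.
\end{proof}

We shall also need the counting bound \cite{cover,md}. A perceptron realizes at most $2(eP/n)^n$ dichotomies of $P\ge n$ points. For $\alpha\ge1$ the storage probability is thus at most $2^{K-P}(e\alpha K)^N$, whence for every $\epsilon>0$
\begin{equation}
\alpha_c^+(f)\le(1+\epsilon)\log_2K+C_\epsilon.\label{count}
\end{equation}

\section{Analysis of $\alpha_c^-$}

We now give a sufficient condition for storage. Put
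\begin{equation}
b(q)=-\tfrac12\ln(1-q)-\tfrac q2,\qquad\text{so that}\qquad b(q)\ge\tfrac{q^2}4,\quad b(q(t))\ge t-\tfrac12 .\label{bdef}
\end{equation}
Call $Q\in\mathcal P_f$ \emph{regular} if it is $\Gamma$--invariant and has a bounded density relative to $\gamma$.

\begin{proposition}\label{plant}
Let $f$ be admissible and $Q$ regular. If $\alpha D_Q(t)\le b(q(t))$ for all $t>0$, then $\alpha_c^-(f)\ge\alpha$.
\end{proposition}

The proof takes up this section. Let $g\le M$ be the density of $Q$, fix $0<\alpha'<\alpha$ and put $P=\lfloor\alpha'N\rfloor$. Constants here may depend on $K,M,\alpha,\alpha'$.

\emph{Unequal overlaps.} For $q_1,\dots,q_K\in(0,1)$, let $Y$ have coordinates $\sqrt{q_\ell}\,h_\ell+\sqrt{1-q_\ell}\,Z_\ell$. We claim that
\begin{equation}
D(Y\|\gamma)\le\frac1{\alpha K}\sum_\ell b(q_\ell).\label{unequal}
\end{equation}
Let $r_1<r_2<\dots$ be the distinct values of the $q_\ell$, and $r_0=0$. Put $I_j=\{\ell:q_\ell\ge r_j\}$ and $\Delta_j=B_{r_j}-B_{r_{j-1}}$. Let $d_j$ be the relative entropy of $\Delta_j$ conditional on the earlier increments, with $\W$ as reference. Then $d_1+\dots+d_j\le b(r_j)/\alpha$ by hypothesis.

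The vector $Y$ is a function of the restricted increments $(\Delta_j)_{I_j}$. We apply the chain rule to these, and then condition each term on all coordinates of the earlier increments, which can only increase it. By invariance the $j$th term is unchanged if $I_j$ is replaced by an image under $\Gamma$. These images cover each index with frequency $|I_j|/K$. Shearer's inequality for relative entropy with respect to a product measure \cite{shearer} then bounds the term by $d_j|I_j|/K$. Summing over $j$ gives (\ref{unequal}).

\emph{The planted ensemble.} Draw a teacher $J^*$ uniformly on the product of unit spheres. Given $J^*$, draw independent patterns with density $g(J^*\cdot\xi)$ relative to the Gaussian law. Reveal also $V_\ell=\sqrt{n\lambda_\ell}J_\ell^*+Z_\ell$, with $\lambda_\ell\ge0$ and independent standard Gaussian $Z_\ell\in\R^n$. Define
\[
\mathcal Z_p=\int dJ\prod_{\mu\le p}g(J\cdot\xi^\mu)\prod_\ell e^{\sqrt{n\lambda_\ell}V_\ell\cdot J_\ell-n\lambda_\ell/2},\qquad F_p(\lambda)=\frac1N\E\ln\mathcal Z_p,
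\]
where $dJ$ is the uniform probability. The associated Gibbs average $\langle\cdot\rangle$ is the posterior. Hence $R_\ell=J_\ell\cdot J_\ell^*$ has the same law as the overlap $R^{12}_\ell$ of two replicas. The relative entropy of $P$ planted patterns with respect to $P$ Gaussian ones is $NF_P(0)$, and we shall prove
\begin{equation}
F_P(0)\to0.\label{quiet}
\end{equation}

Four facts are needed. First, Gaussian integration by parts gives $2K\partial_\ell F_p=\E\langle R_\ell\rangle$. This is one minus the minimal mean square error on $J^*_\ell$. The best linear estimate from $V_\ell$ has error $1/(1+\lambda_\ell)$, so
\begin{equation}
\frac{\lambda_\ell}{1+\lambda_\ell}\le2K\partial_\ell F_p\le1.\label{slope}
\end{equation}
Second, given the other observations, the $p$th pattern has density $u(\xi)=\langle g(J\cdot\xi)\rangle_{p-1}\le M$. With $\E_\xi$ the standard Gaussian average,
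\begin{equation}
N(F_p-F_{p-1})=\E\,\E_\xi[u\ln u]\in[0,\ln M].\label{incr}
\end{equation}
Third, $\Var(\ln\mathcal Z_p)=O(N)$ for $p\le P$ and bounded $\lambda$. Indeed, by rotation invariance we may fix $J^*$ and apply the Efron--Stein inequality. The $Z_\ell$ contribute at most $n\sum_\ell\lambda_\ell$, by the Gaussian Poincar\'e inequality. Each pattern contributes at most $\E\,\E_\xi[u\ln^2u]=O(1)$.

Fourth, define
\[
\varphi(s,x)=\frac12\Big[x-(1-s)\ln\Big(1+\frac x{1-s}\Big)\Big],\qquad0\le s<1,\ x\ge0.
\]
Then $F_0(\lambda)\to K^{-1}\sum_\ell\varphi(0,\lambda_\ell)$ locally uniformly. This follows from $|V_\ell|^2/n\to1+\lambda_\ell$ and Laplace's method, since the maximum over $r$ of $r\sqrt{x(1+x)}+\frac12\ln(1-r^2)$ is $x-\frac12\ln(1+x)$. Note that
\begin{equation}
2\partial_x\varphi=\frac x{1-s+x},\qquad\partial_s\varphi=b(2\partial_x\varphi).\label{hj}
\end{equation}

\emph{Comparison.} Fix $0<\eta<1-\alpha'/\alpha$ and put $s_p=\eta+p/(\alpha N)$. For $0\le p\le P$ and $\lambda\in[\eta,\Lambda]^K$ consider
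\[
\Psi(p,\lambda)=F_p(\lambda)-\frac1K\sum_\ell\varphi(s_p,\lambda_\ell-\eta)-\frac{\eta p}N .
\]
By (\ref{incr}),
\[
\Psi\le\frac pN\ln M+\frac1K\sum_\ell\big[\varphi(0,\lambda_\ell)-\varphi(\eta,\lambda_\ell-\eta)\big]+o(1).
\]
Each bracket is at most $\eta/2$ and tends to $-\infty$ as $\lambda_\ell\to\infty$. We fix $\Lambda$ so that, for large $n$, $\Psi<0$ whenever some $\lambda_\ell\ge\Lambda-1$.

Suppose that $\limsup_n\max\Psi>\eta/2$. Along a subsequence the maximizer $(p,\lambda)$ then has $p\ge1$ and all $\lambda_\ell<\Lambda-1$. At this point $\partial_\ell\Psi\le0$, so (\ref{slope}) and (\ref{hj}) keep $\lambda_\ell-\eta$ bounded away from zero. We may assume that $s_p$ and $\lambda$ converge. Call $q_\ell\in(0,1)$ the limit of $2\partial_x\varphi(s_p,\lambda_\ell-\eta)$.

We show that $R_\ell\to q_\ell$ in the system $(p-1,\lambda)$. Regard $\Phi=n^{-1}\ln\mathcal Z_{p-1}$ as a function of $x=\sqrt{\lambda_\ell}$, with the teacher, noise and patterns fixed. Put $\mathcal L=2xR_\ell+Z_\ell\cdot J_\ell/\sqrt n-x$. Changing $x$ to $x+y$ adds $ny\mathcal L+ny^2(R_\ell-\frac12)$ to the exponent. For small fixed $y$ of either sign, therefore,
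\[
\frac1n\ln\langle e^{ny\mathcal L}\rangle\le\Phi(x+y)-\Phi(x)+\tfrac32y^2\le y\,xq_\ell+C_\eta y^2+o(1)
\]
in probability. The second inequality uses the maximality of $\Psi$, Eq.~(\ref{incr}) and the variance bound. Chernoff's inequality gives $\mathcal L-xq_\ell\to0$ in probability under $\E\langle\cdot\rangle$. The convergence also holds in $L^2$, as $|\mathcal L|\le3x+|Z_\ell|/\sqrt n$. With $\bar q=\E\langle R_\ell\rangle$, integration by parts yields $\E\langle\mathcal L\rangle=x\bar q$ and
\[
\E\langle(R_\ell-\bar q)\mathcal L\rangle=2x\Var R_\ell-x\,\E\langle(R^1_\ell-\bar q)(R_\ell^{12}-\bar q)\rangle\ge x\Var R_\ell .
\]
Hence $\bar q\to q_\ell$ and $\Var R_\ell\le x^{-2}\Var\mathcal L\to0$.

Given $k$ replicas, their fields on a fresh Gaussian pattern are Gaussian. In unit $\ell$ their covariance tends in probability to the nondegenerate matrix $q_\ell+(1-q_\ell)\delta_{ab}$, so their law converges in total variation. Thus $\E\,\E_\xi u^k$ tends to the $k$th moment under $\gamma$ of the density of the vector $Y$ of (\ref{unequal}). Approximating $u\ln u$ by polynomials on $[0,M]$, we get
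\[
\lim N(F_p-F_{p-1})=D(Y\|\gamma)\le\frac1{\alpha K}\sum_\ell b(q_\ell).
\]
But $\Psi(p,\lambda)\ge\Psi(p-1,\lambda)$ and (\ref{hj}) show that this limit is at least $\eta+(\alpha K)^{-1}\sum_\ell b(q_\ell)$, a contradiction. Consequently
\[
0\le F_P(0)\le F_P(\eta,\dots,\eta)\le\eta/2+\eta\alpha'+o(1).
\]
Letting $\eta\to0$ proves (\ref{quiet}).

\emph{Return to Gaussian patterns.} Fix $\delta>0$. Let $\mathcal B$ be the set of pattern arrays for which there are unit couplings, with fields $h^\mu$, and vectors $\tilde h^\mu$ such that
\[
f(\sign\tilde h^\mu)=1,\qquad|\tilde h^\mu_\ell|\ge\delta,\qquad\sum_\mu|\tilde h^\mu-h^\mu|^2\le2PKM\delta^3.
\]
The teacher's fields have law $Q$, and $\E_Q(\delta-|h_\ell|)_+^2\le M\delta^3$. So $\mathcal B$ has planted probability at least $\frac12$. By (\ref{event}) and (\ref{quiet}) its Gaussian probability is at least $e^{-o(N)}$. By Gaussian concentration, a Gaussian array lies within Euclidean distance $\delta^{3/2}\sqrt n$ of $\mathcal B$ with probability tending to one. Write $X_\ell$ for its $P\times n$ block in unit $\ell$. There are then unit vectors $J_\ell$, and $\tilde h$ satisfying the first two conditions above, with
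\[
|\tilde h_\ell-X_\ell J_\ell|_2\le C_1\delta^{3/2}\sqrt n .
\]

We remove this error with Kashin's theorem \cite{kashin}: if $P/n$ tends to a constant, then with probability tending to one every $z\in\ker X_\ell^{\mathsf T}$ satisfies $|z|_2\le C_2|z|_1/\sqrt n$. By duality, for every $w\in\R^P$,
\[
\min_v|w-X_\ell v|_\infty=\max\{z\cdot w:\ z\in\ker X_\ell^{\mathsf T},\ |z|_1\le1\}\le C_2|w|_2/\sqrt n .
\]
Hence some $v_\ell$ gives $|\tilde h_\ell-X_\ell(J_\ell+v_\ell)|_\infty\le C_1C_2\delta^{3/2}$. The constants do not depend on $\delta$, so this is less than $\delta$ for small $\delta$. After normalization the couplings $J_\ell+v_\ell$ store all $P$ patterns. Proposition~\ref{plant} is proved.

\section{Stability Analysis}

The hypothesis of Proposition~\ref{plant} says that the Bayesian potential $\alpha D_Q-b$ is maximal at $q=0$. An optimizer of (\ref{star}) need not have this property, even for a much smaller $\alpha$: it may be singular, and $D_Q$ may be linear in $q$ near zero, where $b$ is quadratic. We treat the two defects in turn.

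\begin{lemma}\label{regular}
Suppose $Q\in\mathcal P_f$ has $D_Q(t)\le\beta t$ for $t\ge1$. For every $\beta'>\beta$, some regular $Q'$ has $D_{Q'}(t)\le\beta't$ for $t\ge1$.
\end{lemma}

\begin{proof}
Conditioning $Q$ on a ball of mass $1-p$ gives a law whose smoothed relative entropy is at most $(D_Q(t)+\mathsf H(p))/(1-p)$. After an arbitrarily small increase of $\beta$ we may thus assume that $Q$ has compact support. In this proof $O(1)$ may depend on $K$ and $Q$.

Assign to $h$ a closed cube of the grid $\delta\mathbb Z^K$ that contains $h$ and lies in $\mathcal C_f$. Let $h'$ be uniform in that cube. Its law $Q'$ has a bounded density. Put $t_\delta=\ln(1/\delta)$ and fix $\epsilon>0$. Apply (\ref{shift}) with $V=Y_{t+\epsilon}$, $U=\sqrt{q(t+\epsilon)}(h'-h)$ and $\rho^2=q(t)/q(t+\epsilon)$. For $1\le t\le t_\delta$ this gives
\[
D_{Q'}(t)\le D_Q(t+\epsilon)+C_\epsilon K\delta^2e^{2t}\le\big[(1+\epsilon)\beta+C_\epsilon K/t_\delta\big]\,t.
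\]

For $t\ge t_\delta$, let $H$ be the Shannon entropy of the cube. The differential entropy of $h'$ is $H+K\ln\delta$. That of $Y_{t_\delta}$ is at most $H+K\ln\delta+O(1)$, since given the cube each coordinate has variance at most $2\delta^2$. Both vectors have bounded second moments, so
\[
D_{Q'}(t)\le D(Q'\|\gamma)\le D_Q(t_\delta)+O(1)\le\big[\beta+O(1)/t_\delta\big]\,t .
\]
Take $\epsilon$ and then $\delta$ small. Finally average $Q'$ over $\Gamma$, which by convexity does not increase $D_{Q'}$.
\end{proof}

The next lemma is the main step. Its constants do not depend on the dimension.

\begin{lemma}\label{stabilize}
For each $0<\epsilon\le\frac14$ there is $\beta_0>0$, depending only on $\epsilon$, with the following property. If $0<\beta\le\beta_0$ and a regular $Q$ has $D_Q(t)\le\beta t$ for $t\ge1$, then some regular $Q'$ has
\[
D_{Q'}(t)\le(1+4\epsilon)^3\beta\,b(q(t))\qquad\text{for all }t>0.
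\]
\end{lemma}

\begin{proof}
We choose $T\ge1/\epsilon$ large in terms of $\epsilon$, and then $\beta_0$ small in terms of $\epsilon$ and $T$. Put
\[
\kappa=4(T+1)e^{-\epsilon T},\qquad\delta^2=\kappa\beta,\qquad\phi(x)=x\ln x-x+1,
\]
so that $D_Q(t)=\int\phi(g_t)\,d\gamma$.

\emph{Step 1: making $Y_T$ almost Gaussian.} Since $\phi(x)\ge\frac12(1-x)_+^2$, we have $\|(1-g_{T+1})_+\|_2^2\le2\beta(T+1)$. Also $(1-g_T)_+\le\T_\rho(1-g_{T+1})_+$ with $\rho^2=q(T)/q(T+1)$. Nelson's inequality \cite{nelson} states that $\|\T_\rho u\|_r\le\|u\|_2$ for $r=1+\rho^{-2}$, and here $r>2$. The set $\mathcal G=\{g_T\ge1-\epsilon\}$ therefore satisfies
\[
\gamma(\mathcal G^c)\le\epsilon^{-r}\big(2\beta(T+1)\big)^{r/2}=o(\beta).
\]
For small $\beta_0$ we thus have $\gamma(\mathcal G^c)/\gamma(\mathcal G)\le\delta^2/4$, and
\[
\frac{d\Q^1}{d\Q}=\frac{\mathbf 1_{\mathcal G}(Y_T)}{\gamma(\mathcal G)\,g_T(Y_T)}\le1+2\epsilon
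\]
defines a path law under which $Y_T$ has law $\gamma(\cdot\,|\,\mathcal G)$. The conditional law of the path after time $q(T)$ is unchanged. By the chain rule, for $s\ge T$ the relative entropy of $\Q^1$ with respect to $\W$ up to time $q(s)$ is at most
\begin{equation}
\delta^2/4+(1+2\epsilon)\big(D_Q(s)-D_Q(T)\big).\label{pathent}
\end{equation}

\emph{Step 2: the new endpoint.} Let $Q^1$ be the law of $h=B_1$ under $\Q^1$. The quantity $D_{Q^1}$ refers to fresh noise added to $h$, so it is not directly bounded by (\ref{pathent}). We use F\"ollmer's representation \cite{follmer}. Under $\Q$,
\[
B_x=W_x+\int_0^xu_y\,dy,\qquad\frac12\,\E\int_0^{q(t)}|u_y|^2dy=D_Q(t),
\]
where $W$ is a Brownian motion in the filtration of $B$, and $u_y$ is the gradient of $z\mapsto\ln\E\,g_\infty(z+\sqrt{1-y}\,Z)$ at $B_y$. For $s\ge T$ write $h=V_s+U_s$, with
\[
V_s=B_{q(s)}+W_1-W_{q(s)},\qquad U_s=\int_{q(s)}^1u_y\,dy.
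\]
The Cauchy--Schwarz inequality with weight $\sqrt{1-y}$ gives
\[
\E|U_s|^2\le4e^{-s}\int_s^\infty e^{-t}\,dD_Q(t)\le4\beta(s+1)e^{-2s}.
\]
Under $\Q^1$, with expectation $\E^1$, the same bound holds with $6$ in place of $4$. The density $d\Q^1/d\Q$ is known at time $q(T)$, so $W_1-W_{q(s)}$ is still Gaussian and independent of the past. Hence $D(V_s\|\gamma)$ under $\Q^1$ is at most (\ref{pathent}).

Apply (\ref{shift}) with $\rho^2=q(t)$ and $s=\max\{T,(1+\epsilon)t\}$. Since $2(s-t)\ge\epsilon s$, the transport term is at most $3\beta(s+1)e^{-\epsilon s}\le3\delta^2/4$. For $t<T/2$ we have $s=T$. Therefore, for all $t>0$,
\begin{equation}
D_{Q^1}(t)\le\delta^2+(1+4\epsilon)\beta t\,\mathbf 1_{\{t\ge T/2\}}.\label{q1}
\end{equation}

\emph{Step 3: truncation and centring.} Write $U=U_T$ and $V=V_T$. Under $\Q^1$ we have $\E^1|U|^2\le\delta^2$, and $V$ has a density $v\le2$ with $\|v-1\|_2\le\delta$. Let $I=\mathbf 1_{\{|U|\le1\}}$ and $\mathbf e=K^{-1/2}(1,\dots,1)$. Then $\E^1(1-I)\le\delta^2$, and by Cauchy--Schwarz
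\[
\E^1[I\,\mathbf e\cdot h]=O(\delta),\qquad\E^1[I\sign(\mathbf e\cdot V)\,\mathbf e\cdot h]=\sqrt{2/\pi}+O(\delta),
\]
with universal constants. We can therefore choose $a=O(\delta)$ and $z=1+O(\delta)$ such that
\[
\omega=I\,\big(1+a\sign(\mathbf e\cdot V)\big)/z
\]
satisfies $\E^1\omega=1$ and $\E^1[\omega\,\mathbf e\cdot h]=0$. For small $\beta_0$ we also have $0\le\omega\le1+\epsilon$ and $\E^1(\omega-1)^2\le C\delta^2$.

Let $Q'$ be the law of $h$ under $\omega\Q^1$. It is bounded by a multiple of $Q$, and the construction commutes with $\Gamma$, so $Q'$ is regular. By transitivity its mean is parallel to $\mathbf e$, and hence is zero.

\emph{Step 4: overlaps $q\le\frac12$.} Put $\T=\T_{1/\sqrt2}$, and let $\chi$ satisfy $\int\chi\,d\gamma=0$ and $\|\chi\|_2=1$. The likelihood ratio of a standard Gaussian shifted by $U$ has variance $e^{|U|^2}-1$. Hence
\[
|\T\chi(V+U)-\T\chi(V)|\le\sqrt2\,|U|\,\big(\T(\chi^2)(V)\big)^{1/2}\qquad\text{if }|U|\le1.
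\]
By Cauchy--Schwarz and Step 3, each of the three terms in
\[
\E^1[\omega\T\chi(h)]=\E^1\big[\omega(\T\chi(h)-\T\chi(V))\big]+\E^1[(\omega-1)\T\chi(V)]+\int(v-1)\T\chi\,d\gamma
\]
is $O(\delta)$. So the smoothed density of $Q'$ at $q=\frac12$ is within $C\delta$ of $1$ in $L^2(\gamma)$. By (\ref{hermite}) and (\ref{bdef}), for $q(t)\le\frac12$ and $T$ large,
\[
D_{Q'}(t)\le C\kappa\beta\,q(t)^2\le\beta\,b(q(t)).
\]

\emph{Step 5: overlaps $q>\frac12$.} For $x\ge0$ and $0\le w\le1+\epsilon$,
\begin{equation}
\phi(wx)\le(1+4\epsilon)\phi(x)+C_\epsilon\,x(w-1)^2.\label{pointwise}
\end{equation}
Indeed, for $x$ below a small $x_\epsilon>0$ we have $\phi(wx)\le1\le(1+\epsilon)\phi(x)$. Otherwise use
\[
\phi(wx)=w\phi(x)+x\phi(w)+(w-1)(x-1),\qquad\phi(w)\le(w-1)^2 .
\]
For $x_\epsilon\le x\le2$ the cross term is at most $3\epsilon\phi(x)+(w-1)^2/4\epsilon$, because $(x-1)^2\le3\phi(x)$. For $x>2$ it is at most $\epsilon(x-1)\le3\epsilon\phi(x)$.

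The smoothed density of $Q'$ is that of $Q^1$ times the conditional mean of $\omega$ given the smoothed field. Eqs.~(\ref{q1}), (\ref{pointwise}) and Jensen's inequality give
\[
D_{Q'}(t)\le C_\epsilon\kappa\beta+(1+4\epsilon)^2\beta t\,\mathbf 1_{\{t\ge T/2\}}.
\]
Choose $T$ so that $C_\epsilon\kappa\le\frac1{16}$. As $b\ge\frac1{16}$ for $q\ge\frac12$, this settles $t<T/2$. For $t\ge T/2$ and $T$ large, the right side is at most $(1+4\epsilon)^3\beta(t-\frac12)$, and (\ref{bdef}) completes the proof.
\end{proof}

The two lemmas and Proposition~\ref{plant} yield the following statement.

\begin{proposition}\label{lower}
For each $\epsilon>0$ there is $\beta_1>0$, depending only on $\epsilon$, with the following property. If $f$ is admissible, $0<\beta\le\beta_1$, and some $Q\in\mathcal P_f$ has $D_Q(t)\le\beta t$ for $t\ge1$, then $\alpha_c^-(f)\ge(1-\epsilon)/\beta$.
\end{proposition}

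\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{lower} and (\ref{count}) show that $\alpha_*<\infty$. Propositions~\ref{upper} and \ref{lower} then give everything except a universal bound $\alpha_c^-\ge c$.

For $K=1$ the capacity is $2$ \cite{cover}. Let $K\ge2$. By transitivity $a=\E[f(\tau)\tau_\ell]$, for uniform $\tau$, does not depend on $\ell$, and $Ka^2\le1$ by Bessel's inequality. Replacing $f(\tau)$ by $f(-\tau)$, we may assume $a\ge0$. Put $\varsigma=(1-a)/(1+a)\in[\frac16,1]$.

Draw $\tau$ uniformly from $f^{-1}(1)$, which is half of the cube, so that $\E\tau_\ell=a$. Set $h_\ell=\varsigma|Z_\ell|$ if $\tau_\ell=1$, and $h_\ell=-|Z_\ell|$ otherwise. This law $Q$ is regular and has mean zero. Since $1-\varsigma^2\le4a$, its density satisfies
\[
\|g_\infty\|_2^2\le2\big(1-(1-\varsigma^2)^2\big)^{-K/2}\le2(1+Ca^2)^K\le C'.
\]
By (\ref{hermite}), $D_Q(t)\le4C'b(q(t))$. Proposition~\ref{plant} gives $\alpha_c^-\ge1/(4C')$.
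\end{proof}

\section{Analysis of $\alpha_*$ in the $K\gg1$ Limit}

We now prove Theorem~\ref{examples}. The explicit decoders in it are odd and transitive, hence admissible. The elementary facts about Boolean functions used here can be found in \cite{odonnell}.

\subsection{Lower bounds}

Let $G\ge0$ be a function on the cube, of mean one and supported on $f^{-1}(1)$. Let $Q$ have density $G(\sign h)$. The signs of Gaussians with correlation $q(t)$ have correlation $\frac2\pi\arcsin q(t)\le1-e^{-t}/2$. Since noise stability increases with the correlation,
\begin{equation}
D_Q(t)\le d:=\E[G\ln G],\qquad D_Q(t)\le\|g_t-1\|_2^2\le\operatorname{Cov}(G(\tau),G(\tau')).\label{cov}
\end{equation}
Here $\tau$ is uniform, and $\tau'$ is obtained by redrawing each coordinate independently with probability $e^{-t}/2$. If $D_Q(t_1)\le d/t_1$, then $D_Q(t)\le(d/t_1)t$ for all $t\ge1$ by monotonicity. So Proposition~\ref{lower} gives
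\begin{equation}
D_Q(t_1)\le d/t_1\to0\quad\Longrightarrow\quad\alpha_c^-\ge(1-o(1))\,t_1/d.\label{crit}
\end{equation}

Suppose next that $G=G_0(S)/z$, and that the sums of $G_0-1$ over intervals of odd integers are bounded in absolute value by $a=o(\sqrt K)$. The law of a sum of $j$ unbiased signs is unimodal, with largest atom at most $C/\sqrt{j+1}$. Summation by parts shows that, when $j$ given coordinates are redrawn, the conditional mean of $G_0(S(\tau'))-1$ is at most $Ca/\sqrt{j+1}$ in absolute value. Taking $j=K$ gives $z\to1$. Averaging over the binomial $j$, for which $\E(j+1)^{-1}\le2e^t/K$, and using $\E|G_0-1|\le z+1$, we get
\begin{equation}
D_Q(t)\le Ca\sqrt{e^t/K}.\label{vote}
\end{equation}

For (a), take $G_0=1+f$, so that $a=m$ and $d=\ln2$. As $K/m^2\to\infty$, Eq.~(\ref{vote}) verifies (\ref{crit}) with $t_1=(1-\epsilon)\ln(K/m^2)$, for any fixed $\epsilon>0$. When $K/m^2$ is bounded we use $\alpha_c^-\ge c$.

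For (b), take
\[
G_0(S)=m\,\mathbf 1_{\{m\mid S\}}\quad(S<0),\qquad G_0(S)=\tfrac m{m-1}\mathbf 1_{\{m\nmid S\}}\quad(S>0).
\]
Then $a\le2m$. The event $\{S<0,\ m\mid S\}$ has probability $\frac1{2m}+O(K^{-1/2})$, so $d=(\frac12+o(1))\ln m$. Eq.~(\ref{vote}) verifies (\ref{crit}) with $t_1=(1-\epsilon)\ln K$.

For (c), let $\pi_k(\rho)$ be the output correlation of the majority of $k$ signs at input correlation $\rho$. This polynomial has nonnegative coefficients, $\pi_k(0)=0$, $\pi_k(1)=1$, and
\[
\mathcal I_k:=\pi_k'(1)=k\,2^{1-k}\binom{k-1}{(k-1)/2}>1.
\]
The recursive majority on $K=k^L$ units has correlation $\pi_k^{\circ L}$ and total influence $\mathcal I_k^L$. Fix $1<\theta<\mathcal I_k$. For some $x_0>0$ and $\vartheta<1$ we have $1-\pi_k(1-x)\ge\theta x$ on $[0,x_0]$ and $\pi_k(\rho)\le\vartheta\rho$ on $[0,1-x_0]$.

Take $G=1+f$ and $t_1=(1-\epsilon)L\ln\theta$. Starting from $1-e^{-t_1}/2$, the correlation falls below $1-x_0$ within $(1-\epsilon)L+O(1)$ iterations. Thus $D_Q(t_1)=O(\vartheta^{\epsilon L})$ by (\ref{cov}). Using (\ref{crit}) and letting $\epsilon\to0$ and $\theta\to\mathcal I_k$, we obtain $\alpha_c^-\ge(1-o(1))L\log_2\mathcal I_k$.

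\subsection{Upper bounds}

By Proposition~\ref{upper} it suffices to bound those $\alpha\ge1$ for which some $Q\in\mathcal P_f$ has $D_Q(t)\le t/\alpha$ for all $t$. Choose $\tau=\tau(h)$ with $f(\tau)=1$ and $\tau_\ell h_\ell\ge0$, and put $\tau^t=\sign Y_t$. Under $\W$, for $s>t$, the vector $\tau^s$ is obtained from the uniform vector $\tau^t$ by independent flips of probability at most $\pi^{-1}\arcsin e^{-t}\le e^{-t}/2$.

Let $r=2\sqrt{\ln K}$, and let $\nu_t$ count the $\ell$ with $|Y_{t,\ell}|\le re^{-t}$. Under $\W$ it is binomial with mean at most $Kre^{-t}$. Since $\tau^t_\ell\ne\tau_\ell$ forces $|Y_{t,\ell}|\le e^{-t}|Z_\ell|$,
\begin{equation}
\Q(\tau^t\text{ and }\tau\text{ differ in more than }\nu_t\text{ places})\le\Pr(\max_\ell|Z_\ell|>r)\le2/K.\label{small}
\end{equation}

The vote is controlled by chaining, in the manner of Dudley \cite{dudley}.

\begin{lemma}\label{chain}
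For $1\le t\le\ln K$, $\ \E_\Q|S(\tau)-S(\tau^t)|\le C\sqrt K\,(1+t)\,e^{-t/2}$.
\end{lemma}

\begin{proof}
For $s\le\ln K$ put $\Delta=S(\tau^{s+1})-S(\tau^s)$ and $\theta=\sqrt{e^s/K}\le1$. Under $\W$, $\Delta$ is a sum of independent symmetric variables with values $0,\pm2$, and
\[
\E_\W e^{\theta|\Delta|}\le2\exp\big(\tfrac12Ke^{-s}(\cosh2\theta-1)\big)\le e^3.
\]
By (\ref{event}), $\E_\Q|\Delta|\le(s+4)\sqrt Ke^{-s/2}$. We sum this over $s=t,t+1,\dots$ until we reach $t_*\in[\ln K,\ln K+1)$. There $\ln\E_\W e^{\nu_{t_*}}\le2r$, so $\E_\Q\nu_{t_*}\le t_*+2r$. By (\ref{small}) the remaining difference has mean at most $C(1+\ln K)$. This is within the stated bound, since $(1+t)e^{-t/2}$ decreases for $t\ge1$.
\end{proof}

For (a), fix a small $\epsilon>0$. Put $w=\epsilon\min\{m,\sqrt K\}$ and $t=(1+\epsilon)\ln\max\{1,K/m^2\}+C_\epsilon$. Suppose first that $t\le\ln K$, and consider
\[
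E=\{f(\tau^t)=1\}\cup\{\operatorname{dist}(S(\tau^t),2m\mathbb Z)\le w\}.
\]
Under $\W$ each odd residue modulo $2m$ has probability at most $1/m+C/\sqrt K$, by unimodality. At most $2w$ of them lie within $w$ of zero. Thus $\W(E)\le\frac12+C\epsilon$. Outside $E$ we have $|S(\tau)-S(\tau^t)|>w$, so Lemma~\ref{chain} gives $\Q(E)\ge1-\epsilon$ if $C_\epsilon$ is large enough. By (\ref{event}), $D_Q(t)\ge\ln2-o_\epsilon(1)$, where $o_\epsilon(1)\to0$ as $\epsilon\to0$, uniformly in $K$ and $m$. Hence
\[
\alpha_c^+\le(1+o_\epsilon(1))\log_2\max\{1,K/m^2\}+C'_\epsilon.
\]
If $t>\ln K$, the same bound follows from (\ref{count}). This proves (a).

For (b), we may assume $\alpha\ge\ln K/\ln m\to\infty$. For each fixed $t$ we then have $D_Q(t)\to0$, so $S(\tau^t)/\sqrt K$ is asymptotically standard normal under $\Q$, by Pinsker's inequality. By Lemma~\ref{chain} so is $S(\tau)/\sqrt K$. A negative vote with $f(\tau)=1$ is divisible by $m$, so $\Q(m\mid S(\tau))\ge\frac12-o(1)$.

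Now take $t=\ln(Kmr)=(1+o(1))\ln K$ and $E=\{m\mid S(\tau^t)\}\cup\{\nu_t>0\}$. Then $\W(E)\le C/m$, while $\Q(E)\ge\frac12-o(1)$ by (\ref{small}). Eq.~(\ref{event}) gives $t/\alpha\ge(\frac12-o(1))\ln m$, which proves (b).

For (c), we may assume $\alpha\ge(\ln K)^{3/4}$. Since $f$ is balanced, $1\le\mathcal I(f)\le K$. Put
\[
t=\ln\mathcal I(f)+\sqrt{\ln K},\qquad s=2\ln K,\qquad E=\{f(\tau^t)\ne f(\tau^s)\}\cup\{\nu_s>0\}.
\]
Independent flips of probability $p$ change $f$ with probability at most $p\,\mathcal I(f)$. Hence $\W(E)\le e^{-\sqrt{\ln K}}$ for large $K$, and (\ref{event}) gives $\Q(E)\le(s/\alpha+\ln2)/\sqrt{\ln K}\to0$. With (\ref{small}) this shows that $\Q(f(\tau^t)=1)\to1$, whereas the same event has probability $\frac12$ under $\W$. Therefore $t/\alpha\ge\ln2-o(1)$, i.e.
\[
\alpha\le\log_2\mathcal I(f)+o(\ln K).
\]
Together with the lower bound this gives equality for recursive majorities.

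For monotone $f$ one has $\mathcal I(f)=\E[fS]\le\sqrt K$. On the other hand $\ln\mathcal I_k/\ln k\to\frac12$. So recursive majorities with $k\to\infty$, and $L$ growing fast enough with $k$, have $\alpha_c=(\frac12+o(1))\log_2K$. Their use as almost maximally noise sensitive monotone functions is due to Mossel and O'Donnell \cite{mo}. Theorem~\ref{examples} is proved.

\section{Conclusion}

For Gaussian patterns and transitive antisymmetric decoders, the convex problem (\ref{star}) determines the order of the storage capacity, and determines its leading constant whenever the capacity diverges. It gives $\log_2K$ for the parity machine, as predicted in \cite{bhk}, and $\log_3(3/2)\log_2K$ for the recursive majority of three. For the committee machine it gives a capacity between two positive constants, so the $\sqrt{\ln K}$ law of \cite{mz} fails in this setting.

Rare internal representations can decide the capacity. The decoders of Theorem~\ref{examples}(b) differ from the majority on a vanishing fraction of the cube, yet their capacity diverges. The choice $\ln m\sim\frac\pi8\sqrt{\ln K}$ gives precisely $\alpha_c\sim\frac{16}\pi\sqrt{\ln K}$.

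We have not determined the limiting constant for the committee machine, nor proved that $\alpha_c^-=\alpha_c^+$ at fixed $K$. Binary patterns, decoders without the two symmetries and the generalization cross--over of \cite{mz} are not treated here.

\end{document}
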